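# Pruning and Merging: Short Proofs for Singly Connected Belief Networks and Bivalued Causal Trees

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

*Pearl's 1986 paper on belief networks has two main results, one on updating probabilities by local messages and one on recovering a tree of hidden causes. We give short, self-contained proofs of both.*

*The first part treats singly connected networks of finite-valued variables, with evidence of positive probability. One induction shows that, from any initial messages and in any order of updating, all beliefs are exact after as many rounds as the network's diameter. The proof uses no independence properties and no formula for the final messages.*

*The second part treats trees of bivalued variables with n observed leaves. We assume that each hidden node has between 3 and k neighbors, that no link is singular, that no link between hidden nodes is deterministic, and that the marginals on three leaves are known exactly. One identity and one merging rule recover the tree and all its link matrices, uniquely up to complementing hidden variables. The procedure is deterministic and takes O(kn log n) operations, or O(kn log_k n) if k is known.*

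## 1. Introduction

A tree is useful in probabilistic reasoning for two reasons. When it is known, evidence can be weighed by letting each node consult only its neighbors. When it is hidden, it leaves enough of a trace in the correlations of its leaves to be rebuilt quickly. Pearl [12] presents these as the two main results of his paper, building on work with Kim [8] and with Tarsi [13]. Since either could be called the main theorem, we prove both.

The original arguments keep track of a good deal. The first assigns a probabilistic meaning to every message and derives each updating rule from a criterion for conditional independence. The second solves the equations of a three-leaf star, classifies the arrangements of four leaves, inserts leaves by a balanced search, and finally solves matrix equations for the interior links. None of these steps is needed below.

### 1.1. Belief networks

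A belief network is a directed acyclic graph in which each node $v$ has a finite-valued variable $x_v$, a set $S_v$ of parents, and a conditional distribution $P(x_v\mid x_{S_v})$. The joint distribution is the product of these conditional distributions. The network is *singly connected* if it has no cycle when directions are ignored. We take it to be connected, since separate components can be treated separately. A *leaf* is a node with exactly one neighbor, whichever way the link points.

Evidence $D$ enters through likelihoods $e_v(x_v)\ge 0$. The likelihood is an indicator if $x_v$ is observed, a general vector for Pearl's "virtual" evidence, and the constant 1 if there is no evidence at $v$. Give each node the *table*

$$f_v=e_v(x_v)\,P(x_v\mid x_{S_v}),$$

and let

$$Z_r(x_r)=\sum_{x_v:\ v\ne r}\ \prod_v f_v. \tag{1}$$

If $P(D)>0$, normalizing $Z_r$ gives $P(x_r\mid D)$.

### 1.2. Outline and relation to earlier proofs

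Section 2 proves the propagation theorem. The textbook proofs [9, 11] identify each message with a sum over one side of its link and verify this description inductively. We use the theorem itself as the induction hypothesis: after one round, the algorithm is running on a smaller belief network. The reduction is ordinary variable elimination [15]. The existing proofs are already short, so the gain here is modest and lies in the arrangement. Exactness, timing and indifference to initial messages come from a single induction on the original graph.

Section 3 proves the structuring theorem, and the larger simplification is there. Most known procedures insert one leaf at a time. Their tests are easy to count [3, 13], but bounding their running time takes further work [7]. Brodal et al. [1] obtain time $O(kn\log_k n)$ by maintaining separator trees under insertions. The same number of distance queries suffices for Hein's algorithm [5, 6] and, in expectation, for a randomized algorithm [2].

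The closest work is that of Lingas, Olsson and Östlin [10], who merge two partial trees in linear time for bounded degree and so obtain time $O(kn\log n)$. The idea of building the tree by merging is theirs. Both [1] and [10] use only qualitative tests on three leaves, whereas correlations supply numerical heights. With heights, one rule merges any number of trees, and merging $k$ at a time gives the time bound of [1] without separators, rebalancing or randomness. We have not seen this many-way merge elsewhere.

The moment formulas in Section 3 are known [14, 16, 18], and the height is a multiplicative form of the Farris transform [4]. We derive all of them from one identity. Appendix A uses the same identity to prove Pearl's criterion for star-decomposability, which the main proofs do not need. No cited result is used in any proof.

## 2. Propagation by Pruning

### 2.1. The updating equations

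Each link carries a message in each direction. Both messages are nonnegative functions of the *link variable*, which is the variable at the parent end. Write $N(v)$ for the neighbors of $v$. Node $v$ computes its message to a neighbor $u$ by

$$m_{vu}=\sum f_v\prod_{w\in N(v)\setminus\{u\}}m_{wv}, \tag{2}$$

where the sum is over all arguments of $f_v$ except the link variable. Its unnormalized belief is

$$B_v(x_v)=\sum_{x_{S_v}}f_v\prod_{w\in N(v)}m_{wv}. \tag{3}$$

Equation (2) is Pearl's $\pi$-rule when $u$ is a child and his $\lambda$-rule when $u$ is a parent. Equation (3) is his fusion rule. These are equations (22), (21) and (19) of [12], for any number of parents and children.

A *round* is a period in which every message is recomputed at least once from the current values of its inputs. Updates may be simultaneous or in any order.

### 2.2. Absorbing a leaf

Allow the tables to be arbitrary nonnegative functions of a node and its parents. Let $w$ be a leaf with neighbor $v$. To *absorb* $w$, delete it and replace $f_v$ by

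$$f'_v=\sum_{x_w}f_vf_w. \tag{4}$$

This is a function of $v$ and its remaining parents, so the result is a network of the same kind. Since $x_w$ occurs in no tables except $f_v$ and $f_w$, absorption preserves $Z_r$ for every $r\neq w$.

Once $w$ has sent its message, absorption also preserves the formulas (2) and (3) on what remains. Only the formulas at $v$ need checking.

- If $w$ is a child of $v$, then $m_{wv}=\sum_{x_w}f_w$, so $f_vm_{wv}=f'_v$.
- If $w$ is a parent of $v$, then $m_{wv}=f_w$. The formulas sum over $x_w$, which occurs in no other incoming message, and this summation turns $f_vm_{wv}$ into $f'_v$.

**Theorem 2.1.** *Take a singly connected network of finite-valued variables, with any nonnegative tables and any initial messages. Let $d(r)$ be the greatest distance from a node $r$ to any node. From the end of round $d(r)$ onward, the messages directed toward $r$ stay fixed and $B_r=Z_r$.*

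*In particular, a belief network is in equilibrium after as many rounds as its diameter. If $P(D)>0$, each normalized belief then equals $P(x_r\mid D)$.*

**Proof.** We use induction on $d(r)$. If $d(r)=0$, then $B_r=f_r=Z_r$.

Otherwise, the nodes at distance $d(r)$ from $r$ are pairwise nonadjacent leaves. Their messages have no inputs, so they are fixed after the first round. Absorb these leaves. This preserves $Z_r$ and lowers $d(r)$ by one. The later rounds are exactly a run of the algorithm on the smaller network, started from whatever messages the first round left. The induction hypothesis applies to that run.

The last assertions follow because every message is directed toward its recipient, and $d(r)$ is at most the diameter. ∎

### 2.3. Properties of the scheme

(1) Formulas (2) and (3) are linear in each incoming message. Rescaling messages by positive constants, as Pearl does, therefore leaves the normalized beliefs unchanged.

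(2) Since the initial messages are arbitrary, new evidence may arrive at any time. The rounds are counted from its last arrival.

(3) The usual meaning of the messages is a by-product. When $w$ is absorbed into $v$, its table is the product of the original tables on its side of the link, summed over the variables already deleted. Let $D_w$ be the evidence on that side. Then the final message is proportional to $P(x_w,D_w)$ if $w$ is the parent, and to $P(D_w\mid x_v)$ if $w$ is the child.

## 3. Structuring by Merging

### 3.1. The problem and its assumptions

Let $T$ be a tree with $n\ge3$ observed leaves, whose other nodes are hidden. Each node carries a nonconstant bivalued variable. Their joint distribution $P_T$ is a belief network on $T$, with links directed away from a root. By Bayes' rule the root can be moved across a link, so any node may serve as the root. Given the value of a node $w$, the product form of $P_T$ makes the components of $T-w$ independent.

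Write $\rho_{uv}$ for the correlation of the variables at $u$ and $v$, and $k$ for the maximal degree. We assume:

(a) every hidden node has at least three neighbors;

(b) $\rho_{uv}\ne0$ on every link, that is, the link matrices are nonsingular;

(c) $|\rho_{uv}|<1$ on every link between two hidden nodes.

Pearl states (a) and (b). Condition (c) is tacit in [12] and cannot be dropped, since otherwise a node of degree four could be split into two identical copies.

We count one step for reading an exact marginal of at most three leaves, and one for each comparison or arithmetic operation, including square roots. We shall recover $T$ from the pairwise correlations (Sections 3.2 and 3.3), and then $P_T$ from one third moment per hidden node (Section 3.4).

### 3.2. Heights from correlations

Standardize the variable at each node $v$ to $z_v$, with mean 0 and variance 1. Every function $g$ of a standardized two-valued variable $z$ is affine. Taking expectations against 1 and $z$ identifies its coefficients:

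$$g(z)=E[g(z)]+z\,E[z\,g(z)]. \tag{5}$$

Applied to a conditional expectation, this gives

$$E[z_v\mid z_w]=\rho_{vw}z_w. \tag{6}$$

If $w$ lies on the path from $u$ to $v$, conditioning on $z_w$ now gives

$$\rho_{uv}=\rho_{uw}\rho_{wv}. \tag{7}$$

Correlations thus multiply along paths, and by (b) none vanishes.

Hang $T$ from one leaf $o$. Give each hidden node $w$ the *height* $h(w)=\rho_{ow}^2>0$, and give each leaf other than $o$ height 0. By (7) and (c), heights strictly decrease downward. If distinct leaves $x,y\ne o$ have lowest common ancestor $w$, then (7) gives

$$h(x,y):=\frac{\rho_{ox}\rho_{oy}}{\rho_{xy}}=\frac{\rho_{ow}\rho_{wx}\cdot\rho_{ow}\rho_{wy}}{\rho_{wx}\rho_{wy}}=h(w). \tag{8}$$

The height of the common ancestor is therefore observable. In particular, *two leaves below a node $w$ lie under the same child of $w$ if and only if $h(x,y)<h(w)$.*

### 3.3. A merging procedure

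For a nonempty set $A$ of leaves other than $o$, define the induced tree $T[A]$ as follows. If $|A|=1$, it is that leaf. Otherwise its root is the lowest common ancestor $w$ of $A$. The children of $w$ divide $A$ into nonempty parts $A_1,\dots,A_d$, with $2\le d<k$, and the subtrees of the root are $T[A_1],\dots,T[A_d]$. The tree $T[A]$ has fewer than $2|A|$ links. At each node we store its height and one *representative* leaf at or below it.

The procedure MERGE receives a list of at most $m$ induced trees on disjoint leaf sets with union $A$, and returns $T[A]$.

*Step 1.* If the list has only one tree, return it.

*Step 2.* Let $t$ be the largest of the root heights and the numbers $h(x,y)$, where $x$ represents the first tree and $y$ ranges over the representatives of the others.

*Step 3.* Replace each tree whose root has height $t$ by the subtrees of that root.

*Step 4.* Group the trees now in the list, putting two together when their representatives satisfy $h(x,y)<t$. To do so, compare each tree with one member of each group formed so far.

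*Step 5.* Apply MERGE to each group. Return a new root of height $t$ with the results as its subtrees, and give it the representative of one of them.

**Correctness.** Suppose there are at least two trees, and let $w$ and $A_1,\dots,A_d$ be as above. Every number in Step 2 is the height of a node at or below $w$. If all were less than $h(w)$, every tree would lie in the same part as the first, contradicting $d\ge2$. Hence $t=h(w)$.

Step 3 therefore splits exactly the trees rooted at $w$. After it, each tree in the list lies within one part, and Step 4 groups the trees by part. The $j$th group has leaf set $A_j$ and contains at most one tree from each input tree. By induction on $|A|$, Step 5 returns $T[A]$.

**Cost.** Trees are passed by pointers. Suppose a call creates a node with $d$ children and cuts $q$ links in Step 3. It handles at most $m+q$ trees and compares each with at most $d<k$ groups, so its own cost is $O(md+kq)$.

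Over the whole recursion, the numbers $d$ sum to less than $2|A|$, because they count distinct links of the output. The numbers $q$ also sum to less than $2|A|$, because they count distinct links of the input. The total cost is

$$O\big((m+k)\,|A|\big). \tag{9}$$

Now fix $m\ge 2$, start from the $n-1$ one-leaf trees, and repeatedly merge the current trees in batches of at most $m$. After $\lceil\log_m(n-1)\rceil$ passes, each costing $O((m+k)n)$, one tree remains. By (a), it is $T$ without $o$, and we attach $o$ to its root. Taking $m=2$ gives time $O(kn\log n)$. Taking $m=k$ gives time $O(kn\log_k n)$.

### 3.4. The strengths of the links

Complementing a hidden variable changes the sign of $z_w$, so we may assume $\rho_{ow}=\sqrt{h(w)}$ at every hidden node. Then $\rho_{ov}$ is known for every node $v$. By (7), the link from a parent $u$ to a child $v$ has

$$\rho_{uv}=\rho_{ov}/\rho_{ou}. \tag{10}$$

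The two values of $z_v$ are known when $v$ is a leaf. For a hidden node $w$, let $x$ and $y$ be the representatives of two of its children. The leaves $o,x,y$ are independent given $z_w$. Writing $s_w=E[z_w^3]$, we obtain from (6) and (7)

$$E[z_oz_xz_y]=\rho_{ow}\rho_{xw}\rho_{yw}\,s_w=\rho_{ow}\rho_{xy}\,s_w. \tag{11}$$

This determines $s_w$. By (5), $z_w^2=1+s_wz_w$, so the two values of $z_w$ are the roots of $\tau^2-s_w\tau-1=0$.

Finally, let $\tau$ be a value of $z_v$. By (5), the indicator of the event $z_v=\tau$ equals $P(z_v=\tau)(1+\tau z_v)$. Setting $z_v=\tau$ shows that $P(z_v=\tau)=1/(1+\tau^2)$. Conditioning on the parent and using (6) gives

$$P(z_v=\tau\mid z_u)=\frac{1+\rho_{uv}\,\tau z_u}{1+\tau^2}. \tag{12}$$

Each link matrix is thus found in constant time. Together with the distribution of $o$, these matrices specify $P_T$.

With $m=2$, the whole computation uses nothing but the distribution of the leaves. It returns any model satisfying (a)–(c) that has this distribution, up to the complementations made above. That model is therefore unique, and we have proved:

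**Theorem 3.1.** *Let $P_T$ be a tree distribution on nonconstant bivalued variables, with $n\ge3$ leaves and maximal degree $k$, satisfying (a)–(c). Among such models:*

*(1) the pairwise correlations of the leaves determine $T$;*

*(2) the marginals on three leaves determine $P_T$, up to complementing hidden variables;*

*(3) from these exact marginals, $T$ and all link matrices can be computed deterministically in $O(kn\log n)$ steps, or in $O(kn\log_k n)$ steps if $k$ is known.*

### 3.5. Conclusions and open questions

For bounded degree, Theorem 3.1 gives Pearl's $O(n\log n)$ bound, with all computation counted as well as the tests. His abstract does not mention the degree, but his estimate in Section 3.4 depends on it.

Some dependence on the degree is unavoidable, as Hein [6] observed for distances. Take a star of $n\ge4$ fair coins with link correlations $1/2$. Move two leaves onto a new fair hidden coin, with correlation $3/4$ to each of them and $2/3$ to the center. Only marginals containing both leaves change. A deterministic procedure must therefore examine every pair before it can certify the star.

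Like the original procedure, ours needs exact data, since Steps 3 and 4 must recognize equal heights. We leave open whether an equally short merging rule can tolerate sampling error.

## Appendix A. Star-decomposable Triplets

Three variables are *star-decomposable* if they are independent given some bivalued variable. For 0–1 variables $x_1,x_2,x_3$, write $p_i=E[x_i]$, $q_i=1-p_i$, $\sigma_i^2=p_iq_i$, $p_{ij}=E[x_ix_j]$ and $p_{123}=E[x_1x_2x_3]$. Throughout, $\{i,j,l\}=\{1,2,3\}$.

The following is Theorem 3.1 of [12]. Its uniqueness clause needs the proviso added here, since independent variables admit many stars. The proof uses the moment coordinates of [14, 17] and a product identity from Lazarsfeld's analysis, equation (B.6) in [12].

**Theorem A.1.** *Three nonconstant 0–1 variables are star-decomposable if and only if, after complementing some of them, their correlations are nonnegative and, for each $i$,*

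$$\frac{p_{ij}p_{il}}{p_i}\le p_{123}\le\frac{p_{ij}p_{il}}{p_i}+\sigma_j\sigma_l(\rho_{jl}-\rho_{ij}\rho_{il}). \tag{A.1}$$

*If no correlation is zero, the star is unique up to complementing its center.*

**Proof.** Let $c_{ij}$ be the covariances and $c=E\prod_i(x_i-p_i)$. Expanding in these moments gives

$$\Delta_i:=p_ip_{123}-p_{ij}p_{il}=p_i^2c_{jl}+p_ic-c_{ij}c_{il}.$$

This is $p_i^2$ times the covariance of $x_j$ and $x_l$ given $x_i=1$. Its counterpart for $x_i=0$ is $\Delta_i'=q_i^2c_{jl}-q_ic-c_{ij}c_{il}$. Since

$$\frac{\Delta_i}{p_i}+\frac{\Delta'_i}{q_i}=c_{jl}-\frac{c_{ij}c_{il}}{\sigma_i^2}=\sigma_j\sigma_l(\rho_{jl}-\rho_{ij}\rho_{il}), \tag{A.2}$$

condition (A.1) says exactly that $\Delta_i\ge0$ and $\Delta_i'\ge0$.

As in Section 3.4, a standardized center $z$ with third moment $s$ has values $\tau,\tau'$ with $\tau+\tau'=s$ and $\tau\tau'=-1$. Every real $s$ occurs, with the weights found there. By (5), a star with means $p_i$ has $P(x_i=1\mid z)=p_i+b_iz$ for some $b_i$. (A constant center is covered by taking all $b_i=0$.) Three 0–1 variables have their distribution determined by the $p_i$, the $c_{ij}$ and $c$. So a star exists exactly when

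$$c_{ij}=b_ib_j,\qquad c=b_1b_2b_3s \tag{A.3}$$

has a real solution for which all $f_i=p_i+b_i\tau$ and $g_i=p_i+b_i\tau'$ lie in $[0,1]$. Any solution of (A.3) satisfies

$$c_{jl}f_ig_i=c_{jl}(p_i^2+p_ib_is-b_i^2)=\Delta_i,\qquad c_{jl}(1-f_i)(1-g_i)=\Delta_i'. \tag{A.4}$$

For necessity, complement variables so that all $b_i\ge0$, and apply (A.3) and (A.4).

For sufficiency, suppose first that all covariances are positive. Then $b_i=(c_{ij}c_{il}/c_{jl})^{1/2}$ and $s=c/(b_1b_2b_3)$ solve (A.3). By (A.4), $f_ig_i\ge0$ and $(1-f_i)(1-g_i)\ge0$. Since $p_i\in(0,1)$ lies between $f_i$ and $g_i$, both lie in $[0,1]$.

If instead some $c_{jl}=0$, then (A.2) forces $\Delta_i=\Delta_i'=0$. So $x_j$ and $x_l$ are independent given $x_i$, and a copy of $x_i$ serves as the center.

Uniqueness is the case $n=3$ of Theorem 3.1 above, because nonzero correlations force a nonconstant center and, by (7), condition (b). ∎
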